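# A Short Proof of Practical Fixed-time Stability for Adaptive Neural Robot Control with Time-Varying Workspace Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A robot that shares its workspace with a person should respect moving boundaries and settle in a time independent of its initial state. This paper gives a short, self-contained proof of the practical fixed-time stability theorem of Sun et al. for an adaptive neural controller designed for this task. As in the original, the result concerns solutions along which the network approximation error and the inertia are bounded and the reference lies inside the workspace. The proof puts the weight estimates, rather than their errors, into the Lyapunov function. The leakage terms are then exactly dissipative, and the analysis of the weight errors disappears. The original stabilizing function contains two algebraic slips. With these corrected, we obtain the original settling-time bound, with a different residual constant. The formula as printed is also covered when the boundaries are bounded, move at bounded speed and stay uniformly away from the reference. A brief supplement bounds the residual in the original variables.

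## I. INTRODUCTION

In physical human-robot collaboration, the robot must yield to the operator's forces while remaining in a permitted region. Admittance control meets the first requirement by reshaping the reference trajectory, and barrier Lyapunov functions address the second. In [2], integral barrier Lyapunov functions were introduced to constrain the state directly. In [3], they were extended to time-varying constraints. In [4], an integral barrier was combined with admittance control and a neural network (NN).

A further requirement is a settling time that is uniform over initial conditions. The standard Lyapunov criterion is due to Polyakov [5]. Its practical version, in which the state reaches a residual set, appears in [6], and practical fixed-time stability has been obtained for constrained adaptive NN control in, for example, [7]. Sun et al. [1] bring these ingredients together for a manipulator with unknown dynamics. Their main result, [1, Theorem 2], asserts fixed-time stability of the whole closed loop in the practical sense of [1, Lemma 1].

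The proof in [1], the only one we know, rests on eight quoted lemmas. It follows the usual treatment of leakage in adaptive laws [8], [10], which measures the distance between the estimated and ideal weights. Since the leakage acts on the estimates, powers of the estimates must be converted into powers of the errors. This takes two special inequalities and a positivity lemma, and the hypothesis of that lemma fails in the closed loop (Remark 2).

The conversion can be avoided. Gaussian basis functions are bounded, so the approximation hypothesis of [1] already bounds the unknown dynamics. It then suffices that the update law is passive, with the squared norm of the estimates as storage function. Passivity of NN tuning laws is a classical idea [9], and the barrier, the backstepping cancellation and the comparison argument are also known. The contributions are as follows:

1. Compared with [1], the proof of Theorem 1 needs no inequality for weight errors and no sign condition on the weights. It consists of one energy identity, Jensen's inequality and a scalar comparison. The two elementary lemmas it uses are proved here.
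2. The stabilizing function printed in [1] differs from the one that its derivation requires, and both are treated. The corrected one needs only the hypotheses used in [1]: bounded approximation error, bounded inertia and a reference inside the workspace. For the printed one we add uniform bounds on the boundaries and the reference (Assumption 3).
3. For the corrected function, the settling-time bound of [1] is retained. The residual constant of [1] comes from the invalid step and is not reproduced exactly. Theorem 2, which is not needed for the stability result, recovers it up to a factor independent of the plant and gains, once an omitted approximation-error term is restored. Like the proof in [1], Theorem 2 requires the smaller exponent to exceed $1/2$.

Section II states the model, the assumptions and the lemmas. Section III presents the controller and the proofs. Section IV checks the geometric assumptions on the example of [1], and Section V concludes.

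## II. PROBLEM FORMULATIONS AND PRELIMINARIES

This section fixes the setting. Norms are Euclidean. We write $\lceil s\rfloor^{m}=|s|^{m}\operatorname{sign}s$, with $\lceil 0\rfloor^m=0$, and apply this entrywise to vectors. Powers in the control laws are signed, as prescribed in [1, Remark 3].

### A. Robot Dynamic Model

A non-redundant manipulator with nonsingular Jacobian has the Cartesian dynamics

$$M\ddot x+C\dot x+G+F=u+f_e. \tag{1}$$

Here $x\in\mathbb R^n$ is the end-effector position, $u$ the control force and $f_e$ the measured human force. The inertia $M$, Coriolis matrix $C$, gravity $G$ and disturbance $F$ are unknown.

*Property 1:* $M$ is symmetric and $0<M\le\bar mI$ for a constant $\bar m$, written $\lambda_{\max}(M)$ in [1].

*Property 2:* $\dot M-2C$ is skew-symmetric.

### B. Admittance Control

The reference $r$ is generated from a desired trajectory $x_d$ by

$$k_{m_i}\ddot e_i+k_{b_i}\dot e_i+k_{k_i}e_i=f_{e_i},\qquad e=r-x_d. \tag{2}$$

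The proofs use only the properties of $r$ listed in Section II-D.

### C. Radial Basis Function Neural Networks

Each coordinate has a vector $S_i\in\mathbb R^l$ of Gaussian basis functions. Its entries lie in $(0,1]$ for every network input. The unknown term $D$, defined in (13) below, is written as

$$D_i=W_i^TS_i+\epsilon_i,\qquad i=1,\dots,n,$$

with constant ideal weights $W=(w_{ij})\in\mathbb R^{nl}$. Their estimates are $\hat W=(\hat w_{ij})$.

*Assumption 1* ([1, Assumption 1]): There is a constant $\bar\epsilon$ such that $\|\epsilon\|\le\bar\epsilon$ along the solutions considered.

Since $\|S_i\|\le\sqrt l$, this gives

$$\|D\|\le d:=\sqrt l\,\|W\|+\bar\epsilon. \tag{3}$$

### D. Problem Formulation

The position must track $r$ subject to $|x_i|<c_i(t)$. The closed loop is *practically fixed-time stable* if its errors enter a bounded residual set within a bounded time and stay there, with both bounds independent of the initial state.

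*Assumption 2:* $r_i$ and $c_i$ are $C^1$ on $[0,\infty)$, and $|r_i|<c_i$.

This is implicit in [1], since the barrier and its derivative must be defined. The next assumption is used only for the stabilizing function as printed.

*Assumption 3:* There are constants $\bar c,h$ such that $c_i\le\bar c$ and $\dot c_i^2c_i^2/(c_i^2-r_i^2)\le h^2$ for all $i$ and $t$.

It holds whenever $c_i$ and $\dot c_i$ are bounded and $c_i-|r_i|$ is bounded away from zero.

For $a,b,v>0$ and $0<q<1<p$, put

$$f(s)=as^p+bs^q,\qquad T(v)=\frac1{av(p-1)}+\frac1{bv(1-q)}. \tag{4}$$

**Lemma 1** (cf. [5], [6]): Let $R\ge0$, and let $U:[0,t_*)\to\mathbb R$ be locally absolutely continuous, with $\dot U\le-vf(U)$ almost everywhere on $\{U>R\}$. Then $U\le\max\{U(0),R\}$, and $U(t)\le R$ for $t\ge T(v)$.

**Proof:** Suppose $U(t)>R$. Since $U$ cannot increase while above $R$, it exceeds $R$ and is nonincreasing on all of $[0,t]$. Hence

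$$vt\le\int_{U(t)}^{U(0)}\frac{ds}{f(s)}<\int_0^1\frac{ds}{bs^q}+\int_1^\infty\frac{ds}{as^p}=vT(v).\qquad\blacksquare$$

For scalars $|x|,|r|<c$, define $z=x-r$, $g(\xi)=c^2/(c^2-\xi^2)$ and

$$B=\int_r^x(\xi-r)g(\xi)\,d\xi,\qquad P=\int_r^xg(\xi)\,d\xi,\qquad y=g(x)z^2. \tag{5}$$

The function $B$ is the integral barrier of [2], where the bound $B\le y$ also appears.

**Lemma 2:**

(i) $z^2/2\le B\le y$ and $P^2\le g(r)y$.

(ii) $\partial_xB=g(x)z$, $\ \partial_rB=-P$, and $\ c\,\partial_cB=2B-xg(x)z+rP$.

(iii) If $c-|r|\ge2\delta$ and $c-|x|\le\delta$, then $B\ge\delta^2\ln\dfrac{\delta}{c-|x|}$.

**Proof:** (i) With $\xi=r+sz$, we have $B=z^2\int_0^1sg(\xi)\,ds$ and $P=z\int_0^1g(\xi)\,ds$. Concavity of $1/g$ and convexity of the square give

$$1\ge\frac1{g(\xi)}\ge\frac{1-s}{g(r)}+\frac{s}{g(x)}\ge\left(\frac{1-s}{\sqrt{g(r)}}+\frac{s}{\sqrt{g(x)}}\right)^2.$$

Thus $s\le sg(\xi)\le g(x)$, which bounds $B$. The reciprocal of the last expression has integral $\sqrt{g(r)g(x)}$ over $[0,1]$, which bounds $P$.

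(ii) The first two formulas follow by differentiating (5). The third is Euler's identity, because $B$ is homogeneous of degree two in $(x,r,c)$.

(iii) By symmetry take $x>0$. On $[c-\delta,x]$ we have $\xi-r\ge\delta$ and $g(\xi)\ge c/(2(c-\xi))\ge\delta/(c-\xi)$. Integrate over this interval. $\blacksquare$

## III. CONTROL DESIGN AND STABILITY ANALYSIS

We first recall the controller of [1] and differentiate the barrier, and then prove the theorem. Fix $0<q<1<p$. The error variables are

$$z_1=x-r,\qquad z_2=\dot x-\alpha.$$

Consider one coordinate, omit its index $i$, and write $z=z_{1i}$ and $g=g(x)$. With gains $\kappa,\theta_1,\theta_2>0$ and $\rho=P/z$, the stabilizing function is

$$\alpha=\frac{\dot r\rho-\dot c\,\omega}{g}+\Big(\frac{\dot c}{c}-\kappa\Big)z-\chi\Big(\theta_1g^{p-1}\lceil z\rfloor^{2p-1}+\theta_2g^{q-1}\lceil z\rfloor^{2q-1}\Big). \tag{6}$$

Its *corrected* form has

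$$\chi=1,\qquad z\omega=\partial_cB+\frac yc=\frac{2B+rP-rgz}{c}. \tag{7}$$

Its *printed* form, [1, (29), (31)], has

$$\chi=\frac1{(c^2-x^2)^2},\qquad z\omega=-\frac{rgz}{c}+\Big(c-\frac r2\Big)\ln\frac{c^2-x^2}{c^2-r^2}. \tag{8}$$

In both forms, $\rho$ and $\omega$ are extended to $z=0$ by continuity.

**Remark 1:** The derivation in [1, (28), (32)] requires (7). The printed form differs in the exponents of two denominators and in the evaluation of $\partial_cB$. For example, at $z=0$ formula (7) gives $\omega=0$, whereas (8) gives $\omega=(r^2-3rc)/(c^2-r^2)$.

By Lemma 2(ii), $\dot B=gz(z_2+\alpha)-P\dot r+\dot c\,\partial_cB$. Substituting (6),

$$\dot B=gzz_2-\kappa y-\chi(\theta_1y^p+\theta_2y^q)+\dot c\Delta,\qquad\Delta:=\partial_cB+\frac yc-z\omega. \tag{9}$$

In the corrected form, $\Delta=0$. In the printed form, $\chi\ge\bar c^{-4}$ and the logarithm equals $-2c^{-2}\int_r^x\xi g(\xi)\,d\xi$, so

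$$\Delta=\int_r^x\frac{4c\xi-rc-r\xi}{c^2}\,g(\xi)\,d\xi.$$

Lemma 2(i) and Assumption 3 then give $|\dot c\Delta|\le6|\dot cP|\le6h\sqrt y\le\kappa y+9h^2/\kappa$.

Restore the indices and sum. For either form,

$$\sum_i\dot B_i\le\sum_ig_iz_{1i}z_{2i}-\gamma\sum_i(\theta_{1i}y_i^p+\theta_{2i}y_i^q)+\sigma_0, \tag{10}$$

where

$$(\gamma,\sigma_0)=\begin{cases}(1,\ 0)&\text{for (7)},\\[2pt] \big(\bar c^{-4},\ 9h^2\sum_i\kappa_i^{-1}\big)&\text{for (8)}.\end{cases}$$

The controller and the update law, [1, (48), (47)], are

$$u_i=-\hat W_i^TS_i-f_{e_i}-g_iz_{1i}-(k_1z_2)_i-\frac{k_{2i}}{2^p}\lceil z_{2i}\rfloor^{2p-1}-\frac{k_{3i}}{2^q}\lceil z_{2i}\rfloor^{2q-1}, \tag{11}$$

$$\dot{\hat W}_i=S_iz_{2i}-k_4\lceil\hat W_i\rfloor^{2p-1}-k_5\lceil\hat W_i\rfloor^{2q-1}, \tag{12}$$

with a matrix $k_1\ge\frac12I$ and scalars $k_{2i},k_{3i},k_4,k_5>0$. In the error variables, (1) becomes

$$M\dot z_2+Cz_2=u+f_e+D,\qquad D:=-G-F-M\dot\alpha-C\alpha. \tag{13}$$

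A *solution* is a locally absolutely continuous triple $(x,z_2,\hat W)$ on an interval $[0,t_*)$, with $|x_i|<c_i$, that satisfies the closed-loop equations almost everywhere. As in [1], existence of solutions is presupposed. The estimates hold for every solution on its interval of definition.

In (4), take the following constants, where the minima also run over $i$:

$$a=(3n)^{1-p}\min\Big\{\gamma\theta_{1i},\ \frac{k_{2i}}{\bar m^p},\ 2^pl^{1-p}k_4\Big\},\qquad b=\min\Big\{\gamma\theta_{2i},\ \frac{k_{3i}}{\bar m^q},\ 2^qk_5\Big\}. \tag{14}$$

For $0<v<1$ and $\sigma\ge0$, set

$$R_v(\sigma)=\min\left\{\Big(\frac{\sigma}{a(1-v)}\Big)^{1/p},\ \Big(\frac{\sigma}{b(1-v)}\Big)^{1/q}\right\}.$$

Then

$$s>R_v(\sigma)\quad\Longrightarrow\quad\sigma\le(1-v)f(s). \tag{15}$$

**Theorem 1:** Consider system (1), with Properties 1 and 2, under the control laws (6), (11), (12) and Assumptions 1 and 2. Use either the corrected form (7), or the printed form (8) together with Assumption 3. Then the closed loop is practically fixed-time stable. Precisely, along every solution the function

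$$V=\sum_iB_i+\tfrac12z_2^TMz_2+\tfrac12\|\hat W\|^2$$

is bounded, and for every $v\in(0,1)$,

$$V(t)\le R:=R_v\big(\sigma_0+\tfrac12d^2\big)\qquad\text{for }t\ge T(v).$$

At these times, $\|z_1\|^2\le2R$, $\ z_2^TMz_2\le2R$ and $\|W-\hat W\|\le\|W\|+\sqrt{2R}$. Moreover, $c_i-|x_i|$ is bounded away from zero on every bounded time interval, so no solution reaches the workspace boundary.

**Proof:** By Property 2 and (13), the derivative of $\frac12z_2^TMz_2$ is $z_2^T(u+f_e+D)$. Add $\hat W^T\dot{\hat W}$. The terms $\hat W_i^TS_iz_{2i}$ from (11) and (12) cancel, leaving the identity

$$\begin{aligned}\frac{d}{dt}\Big(\tfrac12z_2^TMz_2+\tfrac12\|\hat W\|^2\Big)={}&z_2^TD-z_2^Tk_1z_2-\sum_ig_iz_{1i}z_{2i}\\&-\sum_i\Big(\frac{k_{2i}}{2^p}|z_{2i}|^{2p}+\frac{k_{3i}}{2^q}|z_{2i}|^{2q}\Big)\\&-\sum_{i,j}\big(k_4|\hat w_{ij}|^{2p}+k_5|\hat w_{ij}|^{2q}\big).\end{aligned} \tag{16}$$

By (3), $z_2^TD-z_2^Tk_1z_2\le\frac12\|D\|^2\le\frac12d^2$.

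List the numbers $y_i$, $\frac12\bar mz_{2i}^2$ and $\frac12\hat w_{ij}^2$ as $(E_\nu)$. Give the members of these three groups the weights $\pi_\nu=\frac1{3n}$, $\frac1{3n}$ and $\frac1{3nl}$, so that $\sum_\nu\pi_\nu=1$. Lemma 2(i) and Property 1 give $V\le\sum_\nu E_\nu$.

Add (10) and (16). The terms $g_iz_{1i}z_{2i}$ cancel. With $\sigma=\sigma_0+\frac12d^2$, the choice (14) yields

$$\dot V\le\sigma-a\sum_\nu\pi_\nu^{1-p}E_\nu^p-b\sum_\nu E_\nu^q\le\sigma-aV^p-bV^q. \tag{17}$$

The last step is Jensen's inequality for $s^p$ and subadditivity of $s^q$.

By (15), $\dot V\le-vf(V)$ wherever $V>R$, so Lemma 1 gives both assertions about $V$. The error bounds follow from $B_i\ge z_{1i}^2/2$ and the triangle inequality. Finally, on a bounded time interval Assumption 2 gives $c_i-|r_i|\ge2\delta$ for some $\delta>0$. Lemma 2(iii) then gives $c_i-|x_i|\ge\delta\exp(-\delta^{-2}\sup V)$. $\blacksquare$

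For the corrected form, $a$ equals the first constant in [1, (62)]. Also, $b$ is at least the second, in which $k_5$ carries an extra factor smaller than one. Hence $T(v)$ is at most the bound $T_{\max}$ of [1, (63)]. The same conclusion holds for the printed form when $\bar c\le1$.

**Remark 2:** The last line of (16) replaces Lemmas 3, 5 and 6 of [1] and the weight-error estimates built on them. Those estimates use

$$(w-\hat w)\lceil\hat w\rfloor^{2p-1}\le|w|^{2p}-|w-\hat w|^{2p},$$

which is justified in [1, (52)] by the claim that $\hat w$ stays nonnegative. However, the forcing $S_iz_{2i}$ in (12) has no fixed sign, so a weight can become negative. At $w=1$, $\hat w=-1$, the inequality reads $-2\le1-4^p$, which is false for every $p>1$.

**Remark 3:** Assumption 1 is restrictive, both here and in [1]. Universal approximation provides it only while the network input stays in a compact set. It also fails when $z_{1i}$ crosses zero at nonzero speed, since for $\frac12<q<1$ and smooth data $\dot\alpha$ then grows like $|t-t_0|^{2q-2}$.

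The proof above still gives an estimate without Assumption 1, provided that $D$ is locally square integrable. Indeed, (17) holds with $\sigma(t)=\sigma_0+\frac12\|D(t)\|^2$. Apply Lemma 1 from time $t-T(1)$, with $R=0$ and $v=1$, to $U(s)=V(s)-\int_{t-T(1)}^s\sigma$. This gives

$$V(t)\le\int_{t-T(1)}^t\Big(\sigma_0+\tfrac12\|D(s)\|^2\Big)ds,\qquad t\ge T(1).$$

The singularity at such a crossing is square integrable when $q>\frac34$.

Theorem 1 completes the proof of the stability theorem. Its residual depends on the size of $D$. The residual in [1] is instead expressed through the weight errors and the leakage gains, and the same identity gives a bound of that kind.

**Theorem 2:** Under the hypotheses of Theorem 1, let $q>\frac12$ and $v\in(0,1)$. Let $V_W$ be $V$ with $\hat W$ replaced by $\hat W-W$, which is the Lyapunov function of [1]. Then $V_W(t)\le R_v(2\sigma_W)$ for $t\ge T(v)$, where

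$$\sigma_W=\sigma_0+\tfrac12\bar\epsilon^2+\sum_{i,j}\big(k_4K_{2p}|w_{ij}|^{2p}+k_5K_{2q}|w_{ij}|^{2q}\big)$$

and $K_m$ depends only on $m$ and $v$.

**Proof:** Put $\mu=(1+v)/2<1$. For $m>1$, define

$$K_m=\max_{s\in\mathbb R}\big\{(1-s)\lceil s\rfloor^{m-1}+\mu|1-s|^m\big\}.$$

The maximum exists because the expression is continuous and tends to $-\infty$ as $|s|\to\infty$. Taking $s=\hat w/w$ gives

$$(w-\hat w)\lceil\hat w\rfloor^{m-1}\le K_m|w|^m-\mu|w-\hat w|^m, \tag{18}$$

which is also clear for $w=0$.

Replace $\|\hat W\|^2$ by $\|\hat W-W\|^2$ on the left of (16). On the right, $D$ becomes $\epsilon$, and each $-|\hat w_{ij}|^m$ becomes the left side of (18), for $m=2p,2q$. The step leading to (17) therefore gives $\dot V_W\le\sigma_W-\mu f(V_W)$. By (15), this is at most $-vf(V_W)$ wherever $V_W>R_v(2\sigma_W)$. Apply Lemma 1. $\blacksquare$

The term $\frac12\bar\epsilon^2$ appears in [1, (60)] but is dropped in [1, (61)]. Once it is restored, the residual level of Theorem 2 for the corrected form is at most that of [1] times a factor depending only on $p$, $q$ and $v$.

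## IV. EXAMPLE

We check Assumptions 2 and 3 for the two-link example simulated in [1, Section IV]. Taking the absolute values of the workspace bounds given there, we have $0.38\le c_i\le0.58$ and $|\dot c_i|\le0.02$. The remaining data satisfy $|x_{d_i}|\le0.18$ and $|f_{e_i}|\le4$, and (2) reads

$$20\ddot e_i+20\dot e_i+100e_i=f_{e_i}.$$

The impulse response is bounded in absolute value by $\exp(-t/2)/(20\sqrt{4.75})$. If this filter starts at rest, then $|e_i|<0.184$, and so $|r_i|<0.364$. It follows that $c_i^2/(c_i^2-r_i^2)<13$.

Both assumptions therefore hold, with $\bar c=0.58$ and $h^2=0.0052$. The gains $\kappa=(5,22)$ give $\sigma_0<0.012$. Since $\bar c<1$, the slips in the printed formula do not enlarge the settling-time bound for these data. This calculation does not verify Assumption 1 or the inertia bound.

## V. CONCLUSIONS

The practical fixed-time stability theorem of [1] follows from one energy identity once the Lyapunov function contains the weight estimates themselves. The argument assumes bounded approximation error, bounded inertia and an admissible reference, together with Assumption 3 if the stabilizing function is used as printed. It also shows that, under these hypotheses, the guarantee comes from damping and passivity and does not require the network to learn the dynamics. Deriving a bound on $D$ from the robot model, instead of obtaining it from Assumption 1, is a separate problem that neither proof addresses.
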